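# Convergence rates for unconstrained bandwidth matrix selectors under anisotropic and mixed smoothness along unknown axes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a data-driven full bandwidth matrix can approach the AMISE-optimal or MISE-optimal matrix of a Gaussian kernel density estimator in fixed dimension $d\ge2$. The density is bounded and has more than two square integrable derivatives in every direction. It satisfies an arbitrary finite list of $L^2$ Sobolev conditions in an unknown linear coordinate system of bounded condition number. For each target we construct one selector, whose pilot has a shape and orientation chosen from the data. Over every such class of sufficiently large radius it attains the minimax relative rate up to a factor $\sqrt{\log n}$, and up to a constant under an explicit anisotropy condition. For mixed smoothness $s>2$, the minimax rate to the AMISE-optimal matrix is $n^{-1/2}+(\sqrt{\log n}/n)^{4(s-2)/(4s+1)}$ in every dimension. The logarithm disappears when the axes are known.

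*AMS subject classifications:* 62G07; 62G20; 62C20

*Keywords:* Adaptation; Bandwidth matrix; Minimax rate; MISE; Mixed smoothness; Plug-in

## 1. Introduction

The accuracy of a kernel density estimator depends on its smoothing parameter, and in one dimension the limits of data-driven choice are well understood. For smooth densities, the bandwidth minimizing the mean integrated squared error (MISE) can be estimated with relative error of order $n^{-1/2}$, and no better [7,12,15]. Wu and Tsai [25] extended this to a separate bandwidth for each coordinate.

Duong and Hazelton [10] studied full bandwidth matrices. For convergence to the minimizer $H_{\rm AMISE}$ of the asymptotic MISE, they gave the relative rate $n^{-4/(d+12)}$ for the plug-in selector of Wand and Jones [23]. They gave $n^{-2/(d+6)}$ for a common-pilot variant and $n^{-\min(d,4)/(2d+8)}$ for biased cross-validation. Chacón and Duong [5,6] allowed unconstrained pilots. For convergence to $H_{\rm MISE}$ they obtained $n^{-2/(d+6)}$ for plug-in and smoothed cross-validation, and $n^{-d/(2d+8)}$ for cross-validation. For sufficiently smooth densities, the functionals that determine $H_{\rm AMISE}$ can be estimated at rate $n^{-1/2}$ [24]. However, the theory of quadratic functionals [2,3,22] shows that $s$ derivatives in every direction yield only the exponent $\min\{1/2,\,4(s-2)/(4s+d)\}$. The smoothness needed for the root-$n$ rate, $4+d/4$, grows with the dimension.

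Isotropic smoothness is a poor description of densities with directional structure, which are the reason for using a full matrix. Suppose, for example, that $X=AY$, where $A$ is an unknown invertible matrix and $Y$ has independent coordinates whose densities have $s$ square integrable derivatives. The density of $X$ need have no more than $s$ derivatives in the isotropic sense. Yet it can be differentiated $s$ times along each of $d$ unknown axes simultaneously.

In this paper we find the rates that such structure permits. We use the Gaussian kernel and bounded densities satisfying any finite list of Sobolev conditions along unknown, well-conditioned axes, with least directional smoothness $s>2$. Theorem 2 gives the rate of a selector that knows neither the list nor the axes. Theorem 3 gives lower bounds for all selectors, over classes of sufficiently large radius. The bounds agree up to $\sqrt{\log n}$ for every list, and up to a constant under an anisotropy condition. Corollary 1 contains the following consequences.

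- Suppose the smoothness along the axes is $s_1,\dots,s_d$, not all equal, and $s=\min s_i$. The minimax rate to $H_{\rm AMISE}$ is $n^{-1/2}+(\sqrt{\log n}/n)^{\beta}$ with $\beta=4(s-2)/(4s+\sum_i s/s_i)$.
- Under mixed smoothness $s$, the same holds with $\beta=4(s-2)/(4s+1)$, whatever the dimension. For $s>17/4$ both targets are reached at rate $n^{-1/2}$.
- In both results, knowledge of the axes removes exactly the factor $\sqrt{\log n}$ inside the power.
- Under mixed smoothness $s$ with $d\ge6$, the minimax rate to $H_{\rm MISE}$ is $n^{-1/2+(4-s)_+/(d+4)}$.

The pilot has to depend on the data. Proposition 1 shows that on these classes every nonrandom pilot estimates the curvature functional, in mean square, no faster than at the isotropic rate.

Several of the tools have earlier sources. Truncating the empirical characteristic function is the device of [7,25]. Selecting a quadratic estimator by penalized maximization is due to Laurent and Massart [19]; see also [18]. The sign mixtures in our lower bounds are standard [3,17]. Quadratic functionals under anisotropic smoothness along known axes are treated in [8,9]. A logarithmic cost of unknown smoothness was found in [11], whereas the cost here arises even when the smoothness is known. Unknown directions have been studied for estimation of the density itself [1], and they carry a logarithmic cost in pointwise estimation [20,21].

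Section 2 defines the criteria and proves two general lemmas. Section 3 constructs the selector and derives its rates. Section 4 contains the lower bounds and explicit cases, and Section 5 discusses the scope of the results.

## 2. Bandwidth matrix selection

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, with $d\ge2$ fixed. The estimator of $f$ is the average of the $N(X_i,H)$ densities. Let $\varphi$ be the characteristic function of $f$, and put
$$w=(2\pi)^{-d}|\varphi|^2,\qquad Q(g)=\int gw,\qquad R(f)=\int f^2=Q(1).$$
Also put $h=n^{-1/(d+4)}$, $\ell=\log n$ and $c_0=(4\pi)^{-d/2}$. Matrices carry the Frobenius norm, and $\nabla$ denotes differentiation with respect to a symmetric matrix.

A family $\mathcal F$ of densities is *regular* if $\|f\|_\infty\le L$ and $R(f)\ge1/L$ on $\mathcal F$ for some $L$, and
$$\sup_{f\in\mathcal F}\int_{|t|>T}|t|^4w(t)\,dt\to0\quad\text{as }T\to\infty .$$
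A single bounded density with square integrable second derivatives is a regular family. All bounds below hold for large $n$, uniformly over the family under discussion. This includes $O_p$ and $o_p$ bounds. The positive constants $c,C$ do not depend on $n$ or $f$.

We treat two targets $H^*$ together, with the following notation.

| Case | $H^*$ | $\Phi(v)$ | $\eta$ | $\bar u$ |
|---|---|---|---|---|
| A | $H_{\rm AMISE}$ | $v^2/4$ | $0$ | $1/4$ |
| M | $H_{\rm MISE}$ | $h^{-4}(1-e^{-h^2v/2})^2$ | $h$ | $1/(d+4)$ |

For positive definite $B$ define
$$M_f(B)=c_0(\det B)^{-1/2}+\int\Phi(t^\top Bt)\,w(t)\,dt ,\tag{1}$$
and write $M_f^0$ for this function in case A. Parseval's identity gives $h^{-4}{\rm AMISE}(h^2B)=M_f^0(B)$. In case M it gives
$$h^{-4}{\rm MISE}(h^2B)=M_f(B)-\omega_f(B),\qquad \omega_f(B)=h^d\int e^{-h^2t^\top Bt}w(t)\,dt .$$
Set $\omega_f=0$ in case A. Put $B^*=h^{-2}H^*$ and $B_0=h^{-2}H_{\rm AMISE}$. The relative error of a selector $\tilde H$ is
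$$\Delta(\tilde H)=\|\tilde H-H^*\|/\|H^*\| .$$
Its order in probability is the relative rate of [10].

For an even, bounded and integrable function $g$, an unbiased estimator of $Q(g)$ is
$$\hat Q(g)=\frac1{n(n-1)}\sum_{i\ne j}\kappa_g(X_i-X_j),\qquad \kappa_g(x)=(2\pi)^{-d}\int g(t)\cos(t^\top x)\,dt .$$
Define
$$g_B(t)=\Phi(t^\top Bt)-\Phi(|t|^2),\qquad m(t)=|t|^4(1+\eta|t|)^{-(d+5)} .$$
On compact sets of positive definite matrices,
$$\|\nabla^k g_B(t)\|\le Cm(t),\qquad k=0,1,2,3.\tag{2}$$
This is clear in case A. In case M, for $k\ge1$, it follows from $0\le\Phi'(v)\le ve^{-h^2v/2}$ and from $|\Phi^{(k)}(v)|\le Ch^{2k-4}e^{-h^2v/2}$ for $k=2,3$. Integrating the gradient from $I$ to $B$ gives the case $k=0$.

A *region* is a Borel set $S=-S$ on which $m$ is bounded and integrable. It will serve as a pilot in the frequency domain. First obtain a preliminary matrix $\check B$ by minimizing
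$$c_0(\det B)^{-1/2}+\tfrac14\hat Q\big((t^\top Bt)^21_{\{|t|\le\ell\}}\big).$$
Take $\check B=I$ if the quadratic form here is not positive definite. The selector with pilot region $S$ is $\hat H_S=h^2\hat B_S$, where $\hat B_S$ minimizes
$$\hat M_S(B)=c_0(\det B)^{-1/2}+\hat Q(g_B1_S)\quad\text{over }\ \check B/2\le B\le2\check B .$$
This is a plug-in selector in case A and a form of smoothed cross-validation in case M. The next lemma is a uniform counterpart of Lemma 1 of [10].

**Lemma 1.** *Let $\mathcal F$ be regular. There is a compact convex set $\mathcal K$ of positive definite matrices with the following properties.*

*(a) The matrix $B^*$ exists, is unique and lies in $\mathcal K$, and $B^*-B_0\to0$. The eigenvalues of $\nabla^2M_f$ lie in $[c,C]$ on $\mathcal K$, and $\|\nabla M_f(B^*)\|\le Cn^{-2/3}$.*

*(b) Let $S$ be a possibly random region and $G=\nabla(\hat M_S-M_f)(B^*)$. If $G=o_p(1)$ and $\sup_{\mathcal K}\|\nabla^2(\hat M_S-M_f)\|=o_p(1)$, then*
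$$\hat B_S-B^*=-\big\{[\nabla^2M_f(B^*)]^{-1}+o_p(1)\big\}\{G+O(n^{-2/3})\}.$$

**Proof.** Since $w\le1$, regularity implies that $Q(|t|^4)$ is bounded. Hence $\int_{|t|\le T}w\ge1/(2L)$ for some fixed $T$. By Dini's theorem, the volume of $\{|t|\le T:|t^\top At|\le\delta\}$ tends to zero as $\delta\downarrow0$, uniformly over symmetric $A$ with $\|A\|=1$. So there is $\delta>0$ such that
$$\int_{|t^\top At|>\delta\|A\|}w\ge\frac1{4L}\quad\text{for all symmetric }A\neq0.\tag{3}$$
The integral in (1) is therefore at least $\Phi(\delta\|B\|)/(4L)$.

Now $\Phi$ is increasing, $\Phi(v)\to v^2/4$, $M_f(I)\le C$ and $0\le\omega_f\le Lh^d$. Consequently $M_f-\omega_f$ exceeds its value at $I$ whenever $\|B\|$ is above a fixed constant. For the remaining $B$, the determinant term has the same effect when the least eigenvalue is small. Thus minimizers exist and lie in a fixed set $\{cI\le B\le CI\}$, in both cases. Let $\mathcal K=\{cI/4\le B\le4CI\}$.

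The function $(\det B)^{-1/2}$ is convex. By (3), the second derivative of $M_f^0$ in direction $A$ is thus at least $\frac12Q((t^\top At)^2)\ge c\|A\|^2$. By (2) and regularity, $M_f-M_f^0$ and its first two derivatives tend to zero uniformly on $\mathcal K$. Also $\nabla\omega_f=O(h^{d+2})=O(n^{-2/3})$ and $\nabla^2\omega_f=O(h^{d+4})$. These facts prove (a).

The coefficients of the quadratic form defining $\check B$ have bias $o(1)$ and variance $O(\ell^{C}/n)$; see (4) below. Hence $\check B-B_0=o_p(1)$. With probability tending to one, the search set for $\hat B_S$ lies in $\mathcal K$ and contains a ball of fixed radius about $B^*$, and $\hat M_S$ is strongly convex on it. Then $\|\hat B_S-B^*\|\le C\|\nabla\hat M_S(B^*)\|=o_p(1)$, so $\hat B_S$ is interior. Expand $\nabla\hat M_S(\hat B_S)=0$ about $B^*$. Since $\nabla^3M_f$ is bounded by (2), this gives (b). □

Write the Hoeffding decomposition as
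$$\hat Q(g)-Q(g)=\Lambda(g)+W(g),\qquad \Lambda(g)=\frac2n\sum_{i}\{\kappa_g*f(X_i)-Q(g)\},$$
where $W(g)$ is the degenerate part.

**Lemma 2.** *Suppose $\|f\|_\infty\le L$, and let $g$ be even, bounded and integrable. Then*
$$E\Lambda(g)^2\le4LQ(g^2)/n,\qquad EW(g)^2\le4R(f)\|g\|_2^2/n^2.\tag{4}$$
*For $x>0$ put $z_x(g)=x\|g\|_\infty/n+x^2\|g\|_1/n^2$. With probability at least $1-8e^{-x}$,*
$$|\Lambda(g)|\le C\sqrt{Q(|g|)\,z_x(g)},\qquad |W(g)|\le2\sqrt{xR(f)}\,\|g\|_2/n+Cz_x(g),\tag{5}$$
*where $C$ depends only on $L$.*

**Proof.** Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\kappa_g*f\|_2^2=Q(g^2)\le\|g\|_\infty Q(|g|),\qquad\|\kappa_g*f\|_\infty^2\le\|g\|_1Q(|g|).$$
The density of $X_1-X_2$ is at most $R(f)$, so $E\kappa_g(X_1-X_2)^2\le(2\pi)^{-d}R(f)\|g\|_2^2$. This proves (4), and Bernstein's inequality gives the first bound in (5).

For the second we use the inequality of Giné, Latała and Zinn [13], with the constants of [16, Theorem 3.4]; it is also quoted in [14]. Let $\kappa^\circ$ be a bounded symmetric kernel with $E\kappa^\circ(y,X_1)=0$ for all $y$. With probability at least $1-6e^{-x}$,
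$$\Big|\sum_{i<j}\kappa^\circ(X_i,X_j)\Big|\le3A_1x^{1/2}+C(A_2x+A_3x^{3/2}+A_4x^2),$$
where $C$ is absolute. Here $A_1^2=n^2E\kappa^\circ(X_1,X_2)^2$, $A_3^2=n\sup_yE\kappa^\circ(y,X_1)^2$ and $A_4=\|\kappa^\circ\|_\infty$. The quantity $A_2$ is $n$ times the operator norm of $\kappa^\circ$ on $L^2(f)$.

Take $\kappa^\circ$ to be the doubly centred version of $\kappa_g(y-y')$. Convolution with $\kappa_g$ has norm $\|g\|_\infty$ on $L^2(\mathbb R^d)$, so $A_2\le nL\|g\|_\infty$. Also $A_3^2\le4nL\|g\|_2^2$ and $A_4\le4\|g\|_1$. Multiply by $2/\{n(n-1)\}\le4/n^2$. The leading term is as stated because $12(2\pi)^{-d/2}<2$. The $A_3$ term is at most $Cz_x(g)$ because $\|g\|_2^2\le\|g\|_1\|g\|_\infty$. □

## 3. Relative rates of convergence for oriented pilot selectors

For a region $S$ define
$$b(S)=Q(m1_{S^c}),\qquad z(S)=\frac{\ell^2\|m1_S\|_\infty}{n}+\frac{\ell^3\|m1_S\|_1}{n^2},\qquad p(S)=\frac{\sqrt\ell\,\|m1_S\|_2}{n}+z(S).$$
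Put $\rho(S)=b(S)+p(S)$ and $v(S)=n^{-1/2}\{1+Q(m^21_S)\}^{1/2}$.

Let $\mathcal S_n$ be a nonrandom collection of at most $n^\nu$ regions, with $\nu$ fixed. Let $\hat R$ be the positive part of $\hat Q(1_{\{|t|\le\ell\}})$, and set
$$\hat p(S)=\frac{16\sqrt{(\nu+1)\hat R\ell}\;\|m1_S\|_2}{n}+z(S),\qquad\hat S=\operatorname*{argmax}_{S\in\mathcal S_n}\{\hat Q(m1_S)-\hat p(S)\}.$$
Our selector is $\hat H=\hat H_{\hat S}$. The region is chosen for a single scalar functional. It then serves every entry of the bandwidth matrix, because $w\ge0$ and $m$ dominates the functions in (2).

**Theorem 1.** *Let $\mathcal F$ be regular, and let $S_0=S_0(n,f)$ be nonrandom regions with $\sup_{\mathcal F}\rho(S_0)\to0$.*

*(i) If $S_0\in\mathcal S_n$, then $\Delta(\hat H)=O_p\{b(S_0)+p(S_0)+v(S_0)\}$.*

*(ii) For the nonrandom pilot, $\Delta(\hat H_{S_0})=O_p\{b(S_0)+n^{-1}\|m1_{S_0}\|_2+v(S_0)\}$.*

**Proof.** Let $\mathcal G$ consist of $m$, the entries of $\nabla g_{B^*}$, and the entries of $\nabla^2g_B$ for $B$ in an $n^{-3}$-net of $\mathcal K$. It has at most $n^C$ members, and each satisfies $|g|\le Cm$. By (4) and regularity, $\hat R/R(f)\to1$ in probability, so $\hat p\asymp p$ with probability tending to one.

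Apply (5) to the functions $m1_S$ with $x=(\nu+1)\ell$. Apply it also to $g1_S$ and $g(1_S-1_{S_0})$, with $x$ a sufficiently large multiple of $\ell$. For such $x$,
$$z_x(g1_S)\le Cz(S)/\ell,\qquad Q(|g|\,|1_S-1_{S_0}|)\le C\{b(S)+b(S_0)\}.$$
With probability tending to one, the following therefore hold for all $S\in\mathcal S_n$ and $g\in\mathcal G$:
$$|W(m1_S)|\le\hat p(S)/4,\qquad|W(g1_S)|\le Cp(S),\qquad|\Lambda(g1_{S_0})|\le Cp(S_0)^{1/2},\tag{6}$$
$$|\Lambda(g(1_S-1_{S_0}))|\le C\ell^{-1/2}\{\rho(S)+\rho(S_0)\}.\tag{7}$$

The definition of $\hat S$ gives
$$b(\hat S)+\hat p(\hat S)\le b(S_0)+\hat p(S_0)+W(m1_{\hat S})-W(m1_{S_0})+\Lambda(m(1_{\hat S}-1_{S_0})).$$
By (6) and (7), it follows that $\rho(\hat S)\le C\rho(S_0)$. Hence, for all $g\in\mathcal G$,
$$\begin{aligned}\hat Q(g1_{\hat S})-Q(g)&=\Lambda(g1_{S_0})+\Lambda(g(1_{\hat S}-1_{S_0}))+W(g1_{\hat S})-Q(g1_{\hat S^c})\\&=\Lambda(g1_{S_0})+O(\rho(S_0)).\end{aligned}\tag{8}$$
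The right side is $o(1)$ by (6). The third derivatives of $\hat M_{\hat S}-M_f$ are bounded by $C(1+\|m1_{\hat S}\|_1)\le Cn^2$. So the bound on the second derivatives extends from the net to $\mathcal K$. Lemma 1 now yields
$$\hat B_{\hat S}-B^*=-\big\{[\nabla^2M_f(B^*)]^{-1}+o_p(1)\big\}\big\{\Lambda(\nabla g_{B^*}1_{S_0})+O_p(\rho(S_0)+n^{-2/3})\big\}.\tag{9}$$
Part (i) follows from (4).

For (ii), the same argument with $\mathcal S_n=\{S_0\}$ verifies the hypotheses of Lemma 1(b). The gradient $G$ is then bounded directly, using (4) and the bias bound $Cb(S_0)$. □

We now describe the smoothness classes. Let $\mathcal A\subset[0,\infty)^d$ be a finite set of derivative orders, and let $\mathbf e_i$ be the coordinate vectors. Put
$$a(t)=\sum_{\alpha\in\mathcal A}\prod_{i=1}^d(1+|t_i|)^{2\alpha_i},\qquad P(y)=\max_{\alpha\in\mathcal A}\alpha^\top y,\qquad s=\min_iP(\mathbf e_i).$$
Assume throughout that $s>2$. For an invertible matrix $U$, called a *frame*, let $\mathcal F(\mathcal A,L,U)$ be the set of densities with
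$$\|f\|_\infty\le L,\qquad R(f)\ge1/L,\qquad\int a(Ut)\,w(t)\,dt\le L .$$
The last condition bounds the derivatives of orders $\alpha\in\mathcal A$ along the rows of $U$. The class with unknown axes is
$$\mathcal F(\mathcal A,L)=\bigcup_{\|U\|,\|U^{-1}\|\le L}\mathcal F(\mathcal A,L,U).$$
It is regular, because $a(Ut)\ge c(1+|t|)^{2s}$.

The selector uses the following collection of regions. Let $\bar\jmath=\lfloor\bar u\log_2n\rfloor$ and $\mathcal J=\{0,\dots,\bar\jmath\}^d$. Define $j(t)\in\mathcal J$ by
$$j_i(t)=\min\{\bar\jmath,\lfloor\log_2(1+|t_i|)\rfloor\},$$
and put $S(U,J)=\{t:j(Ut)\in J\}$ for $J\subset\mathcal J$. From now on, $\mathcal S_n$ consists of those sets $S(U,J)$ that are regions and for which:

- $U$ is invertible, with entries in $n^{-1}\mathbb Z\cap[-\ell,\ell]$;
- $J$ is a union of $d$ sets, each the intersection of $\mathcal J$ with at most $\sqrt\ell$ closed half-spaces.

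By Sauer's lemma, half-spaces cut at most $(\#\mathcal J+1)^{d+1}$ subsets from $\mathcal J$. There are thus $\exp\{O(\sqrt\ell\log\ell)\}=n^{o(1)}$ choices of $J$, and we may take $\nu=d^2+1$. The resulting $\hat H$ depends on none of $\mathcal A$, $L$ and $U$.

To state the rates, put $m_j=2^{4|j|_\infty}$, $a_j=2^{2P(j)}$ and $N_j=2^{|j|_1}$ for $j\in\mathcal J$. Define
$$J(\lambda)=\{j\in\mathcal J:m_j\ge\lambda a_j\},\qquad V(\lambda)^2=\sum_{j\in J(\lambda)}m_j^2N_j,\qquad q(\varepsilon)=\sup_{\lambda>0}\min\{\lambda,\varepsilon V(\lambda)\}.$$
With $\gamma=\frac12-(4-s)_+\min\{\bar u,1/(2s)\}$, the two rates are
$$r_n=n^{-\gamma}+q(1/n),\qquad\bar r_n=n^{-\gamma}+q(\sqrt\ell/n).$$
They satisfy $r_n\le\bar r_n\le\sqrt\ell\,r_n$.

The polynomial order of $q$ is determined by
$$F(y)=\max\{2P(y),\,1-|y|_1/2\}-4|y|_\infty,\qquad\beta=\min_{y\in[0,\bar u]^d}F(y).$$
We have $0<\beta<1$, since $P(y)\ge s|y|_\infty$, $F(0)=1$, and $F(y)<1$ for small $y\neq0$. Also
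$$\min\{m_j/a_j,\ m_j\sqrt{N_j}/n\}=n^{-F(j/\log_2n)}.\tag{10}$$
The maximum of (10) over $j$ is at most $q(1/n)$, as is seen by taking $\lambda=m_j/a_j$. It is at least $(\#\mathcal J)^{-1/2}q(1/n)$, as is seen by bounding each term of $V(\lambda)^2$ by the largest. Therefore
$$q(\varepsilon)=n^{-\beta+o(1)}\quad\text{for }\varepsilon=1/n\text{ and }\varepsilon=\sqrt\ell/n.\tag{11}$$

**Theorem 2.** *Let $s>2$. In both cases A and M:*

*(i) $\Delta(\hat H)=O_p(\bar r_n)$ uniformly over $\mathcal F(\mathcal A,L)$.*

*(ii) For known $\mathcal A$ and $U$, there is a nonrandom region $S_0$ with $\Delta(\hat H_{S_0})=O_p(r_n)$ uniformly over $\mathcal F(\mathcal A,L,U)$.*

*(iii) Suppose $s\ge4$ and $\beta>1/2$. Fix $f\in\mathcal F(\mathcal A,L)$, and let $Z$ be the Hessian matrix of the function $\operatorname{tr}(B_0D^2f)$. Then*
$$\sqrt n\,h^{-2}(\hat H-H^*)=-[\nabla^2M_f^0(B_0)]^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{Z(X_i)-EZ(X_1)\}+o_p(1).$$
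*In particular, the left side is asymptotically normal.*

**Remark 1.** The influence function in (iii) is the matrix analogue of the one behind the information bounds of [12,25].

**Remark 2.** Part (i) extends to mixtures of a fixed number $k$ of members of $\mathcal F(\mathcal A,L)$, each with its own frame. Use unions of $k$ members of $\mathcal S_n$, with $\nu=k(d^2+1)$. The family of mixtures is regular, $w$ is at most the corresponding mixture of the component functions $w$, and $p$ is subadditive. The proof below therefore applies with $S_0$ the union of the component regions.

**Proof of Theorem 2.** Take $\varepsilon=\sqrt\ell/n$ for (i) and $\varepsilon=1/n$ for (ii). Put $q=q(\varepsilon)$, $J=J(2q)$ and $V=V(2q)$. The definition of $q$ gives $\varepsilon V\le q$, so $V\le nq\le n$. Let $\mu=\max_Jm_j$. Since $N_j\ge m_j^{1/4}$,
$$\mu^{9/8}\le V\le nq.\tag{12}$$
In case A we have $2^{4\bar\jmath}\ge n/16$, so (12) shows that $J$ contains no index with $|j|_\infty=\bar\jmath$.

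Let $U$ be a frame of $f$. For (i), round its entries to multiples of $1/n$ to obtain $U'$. For (ii), take $U'=U$. Set $S_0=S(U',J)$. Since
$$J=\bigcup_{i=1}^d\bigcap_{\alpha\in\mathcal A}\{j\in\mathcal J:4j_i-2\alpha^\top j\ge\log_2(2q)\},$$
we have $S_0\in\mathcal S_n$ in (i). We bound the terms in Theorem 1 in turn.

*The penalty.* For $j\in J$, the cell $C_j=\{t:j(U't)=j\}$ satisfies
$$\sup_{C_j}m\le Cm_j,\qquad\int_{C_j}m\le Cm_jN_j.\tag{13}$$
This is immediate for bounded cells. Unbounded cells occur only in case M. On them $m_j\asymp h^{-4}$, and (13) follows from
$$m(t)\le Ch^{-4}\prod_{i=1}^d(1+h|(U't)_i|)^{-(d+1)/d}.$$
Thus $\varepsilon\|m1_{S_0}\|_2\le C\varepsilon V\le Cq$.

By (11), (12) and $\beta<1$, we have $\ell^2\mu/n\le\ell^2q(nq)^{-1/9}=o(q)$. Next, $m_j\ge N_j^{4/d}$ and $m_j\sqrt{N_j}\le n$ imply $\sqrt{N_j}\le n^{d/(d+8)}$ on $J$. Hence
$$\ell^3n^{-2}\|m1_{S_0}\|_1\le C\ell^{3+d}\,n^{d/(d+8)-2}\,V=o(q).$$
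So $z(S_0)=o(q)$. This gives $p(S_0)\le Cq$ in (i), and $p(S_0)\to0$ in (ii).

*The bias.* We claim that $m(t)\le Cq\,a(Ut)$ for $t\notin S_0$. Put $j=j(U't)$, so that $m_j<2qa_j$. There are three possibilities.

1. Suppose $|t|\le n/d$ and, in case A, $|j|_\infty<\bar\jmath$. Then $1+|(U't)_i|\le2(1+|(Ut)_i|)$ for each $i$. Hence $a_j\le Ca(Ut)$, and $m(t)\le Cm_j\le Cq\,a(Ut)$.
2. Suppose we are in case A and $|j|_\infty=\bar\jmath$, which covers all $|t|>n/d$. Choose $i$ with $P(\mathbf e_i)=s$. Since $\bar\jmath\,\mathbf e_i\notin J$, we get $m(t)/a(Ut)\le C2^{(4-2s)\bar\jmath}\le Cq$.
3. Suppose we are in case M and $|t|>n/d$. Then $m(t)/a(Ut)\le Ch^{-4}n^{-2s}\le Cq$.

The claim gives $b(S_0)\le Cq$.

*The linear term.* If $s\ge4$, then $Q(m^2)\le Q(|t|^8)\le C$, so $v(S_0)\le Cn^{-1/2}$. If $s<4$, then $m^2\le C\mu^{2-s/2}|t|^{2s}$ on $S_0$, so $v(S_0)\le Cn^{-1/2}\mu^{1-s/4}$. When $\mu\le n^{2/s}$ this is at most $Cn^{-\gamma}$, because also $\mu\le n^{4\bar u}$. When $\mu>n^{2/s}$ it is at most $C\mu/n\le Cq$. Theorem 1 now gives (i) and (ii).

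For (iii), the remainder in (9) is $o_p(n^{-1/2})$ by (11). Since $q\to0$, every fixed $t$ eventually lies in $S_0$. Thus $\nabla g_{B^*}1_{S_0}$ converges pointwise to $\frac12(t^\top B_0t)\,tt^\top$, and it is dominated by $C|t|^4$. As $Q(|t|^8)<\infty$, the corresponding functions $2\kappa_g*f$ converge to $Z$ in $L^2(\mathbb R^d)$, and hence in $L^2(f)$. Finally $\nabla^2M_f(B^*)\to\nabla^2M_f^0(B_0)$, so (9) gives the result. □

## 4. Lower bounds on relative rates of convergence

The cost of unknown axes is governed by the following condition.

**(O)** No minimizer of $F$ on $[0,\bar u]^d$ has all its coordinates equal.

It says that the least favourable frequencies fill a thin box, which can be placed in many disjoint orientations.

**Theorem 3.** *Let $s>2$. There is $L_0=L_0(\mathcal A,d)$ such that the following hold for $L\ge L_0$ and some $c>0$, in both cases A and M. The infima are over all selectors.*

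*(i)* $\displaystyle\liminf_{n\to\infty}\ \inf_{\tilde H}\sup_{f\in\mathcal F(\mathcal A,L,I)}\Pr\nolimits_f\{\Delta(\tilde H)\ge cr_n\}\ge\tfrac13$.

*(ii) If (O) holds, or if $\gamma<\beta$, then*
$$\liminf_{n\to\infty}\ \inf_{\tilde H}\sup_{f\in\mathcal F(\mathcal A,L)}\Pr\nolimits_f\{\Delta(\tilde H)\ge c\bar r_n\}\ge\tfrac13 .$$

Thus $r_n$ is the minimax rate for known axes. Under the hypothesis of (ii), $\bar r_n$ is the minimax rate for unknown axes. For every $\mathcal A$, the rate of $\hat H$ is within a factor $\sqrt{\log n}$ of the minimax rate.

**Corollary 1.** *Let $s>2$ and $L\ge L_0$.*

*(a) In case A,*
$$\beta=\min_{y\ge0,\;y\ne0}\frac{4P(y)-8|y|_\infty}{4P(y)+|y|_1}.\tag{14}$$
*If $P(y)>4|y|_\infty+|y|_1/4$ for all nonzero $y\ge0$, then $\hat H$ has rate $n^{-1/2}$ for both targets. If the opposite strict inequality holds for some $y$, no selector has uniform rate $n^{-1/2}$ to $H_{\rm AMISE}$, even with known axes.*

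*(b) Let $\mathcal A=\{s_1\mathbf e_1,\dots,s_d\mathbf e_d\}$, in case A. Then $\beta=4(s-2)/(4s+\sum_is/s_i)$ and*
$$r_n\asymp n^{-1/2}+n^{-\beta},\qquad\bar r_n\asymp n^{-1/2}+(\sqrt{\log n}/n)^\beta.\tag{15}$$
*Condition (O) holds unless all the $s_i$ are equal.*

*(c) Let $\mathcal A=\{(s,\dots,s)\}$, which defines mixed smoothness $s$. Then (O) holds in both cases. In case A, (15) holds with $\beta=4(s-2)/(4s+1)$. In case M with $d\ge6$,*
$$r_n\asymp\bar r_n\asymp n^{-1/2+(4-s)_+/(d+4)}.$$

**Remark 3.** The rate $n^{-4/(d+12)}$ of [10] is the minimax rate in (b) for $s_1=\dots=s_d=3$. The selector $\hat H$ is polynomially faster as soon as all $s_i\ge3$ and one of them exceeds 3, whichever axis it belongs to. With mixed smoothness 3 the exponent is $4/13$ in every dimension.

**Remark 4.** The independent component model of Section 1 lies in the class of (c), with $U=A^\top$ and $L$ large enough. The upper bounds apply to it. The lower bounds concern the whole class, not this submodel.

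The proof of Theorem 3 uses two lemmas. Let $f_0(x)$ be the density proportional to $\prod_i\{\sin(x_i/8)/x_i\}^2$, and let $w_0$ be its function $w$. The characteristic function of $f_0$ is supported in $[-1/4,1/4]^d$. For a finitely supported real array $\theta$, indexed by nonzero integer vectors $k\ge0$, put
$$f_\theta(x)=f_0(x)\Big\{1+\sum_k\theta_k\cos(k^\top x)\Big\}.$$
The support property shows that the functions $\sqrt2\cos(k^\top x)$ are centred and orthonormal under $f_0$. It also gives
$$w_\theta=w_0+\tfrac14\sum_k\theta_k^2\{w_0(\cdot-k)+w_0(\cdot+k)\}.\tag{16}$$

**Lemma 3.** *There is $L_0=L_0(\mathcal A,d)\ge d$ with the following properties.*

*(a) If $\sup_x|\sum_k\theta_k\cos(k^\top x)|\le1/2$, $\|U\|,\|U^{-1}\|\le d$ and $\sum_k\theta_k^2a(Uk)\le1$, then $f_\theta\in\mathcal F(\mathcal A,L_0,U)$.*

*(b) Let $\theta,\theta'$ satisfy (a) and be supported on $|k|\le Cn^{\bar u}$, with $|\theta'_k|\ge|\theta_k|$ for all $k$. Their targets satisfy*
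$$\|B^*_{\theta'}-B^*_\theta\|\ge c\sum_k(\theta_k'^2-\theta_k^2)|k|^4-Cn^{-2/3}.$$

**Proof.** In (a), $f_\theta$ is a density bounded by $2\|f_0\|_\infty$, and $R(f_\theta)\ge R(f_0)$. For $t$ in the support of $w_0$ we have $a(U(t\pm k))\le Ca(Uk)$. So (16) bounds $\int a(Ut)w_\theta(t)\,dt$ by a constant depending only on $\mathcal A$ and $d$.

For (b), note that $\Phi'(v)\ge cv$ when $\eta^2v$ is bounded. By (16),
$$\operatorname{tr}\nabla(M_{f_{\theta'}}-M_{f_\theta})(B^*_\theta)=\int|t|^2\Phi'(t^\top B^*_\theta t)(w_{\theta'}-w_\theta)\,dt\ge c\sum_k(\theta_k'^2-\theta_k^2)|k|^4 .$$
By Lemma 1(a), the left side is at most $C\|B^*_{\theta'}-B^*_\theta\|+Cn^{-2/3}$. □

**Lemma 4.** *Let $\varepsilon\in\{1/n,\sqrt\ell/n\}$ and $q=q(\varepsilon)$. Then $\varepsilon V(q/2)\ge q/2$. If (O) holds, there is $c_1>0$ such that, for all large $n$, some $i\ne i'$ and $J'\subset J(q/2)$ satisfy*
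$$j_i-j_{i'}\ge c_1\log_2n\ \text{ for all }j\in J',\qquad\varepsilon\Big(\sum_{j\in J'}m_j^2N_j\Big)^{1/2}\ge\frac q{4d}.$$

**Proof.** Some $\lambda>q/2$ has $\varepsilon V(\lambda)>q/2$, and $V$ is nonincreasing. This proves the first claim.

Delete from $J(q/2)$ the indices with $\varepsilon m_j\sqrt{N_j}<q/(4\sqrt{\#\mathcal J})$. The remaining ones contribute at least $3q^2/16$ to $\varepsilon^2V(q/2)^2$. By (10) and (11), each of them satisfies $F(j/\log_2n)\le\beta+o(1)$. By (O) and compactness, $\max_ij_i-\min_ij_i\ge c_1\log_2n$ for each of them, with a fixed $c_1>0$. Group these indices by the pair $(i,i')$ attaining the maximum and the minimum. There are fewer than $d^2$ groups, and we let $J'$ be the one with the largest contribution. □

**Proof of Theorem 3.** We use a standard testing argument. Suppose that the target of one density is at distance at least $2r$ from the target of every density in the support of a prior. Suppose also that the $\chi^2$ divergence of the mixture of $n$-sample laws from the first $n$-sample law is at most $1/4$. The total variation distance is then at most $1/4$. So any estimator of $B^*$ errs by at least $r$, with probability at least $3/8$, under one of these densities. Since $\|B^*\|\asymp1$, the same holds for $\Delta$ up to a constant. We treat the two terms of the rate separately, with $\delta>0$ a small constant.

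*The term $n^{-\gamma}$.* Choose $i$ with $P(\mathbf e_i)=s$. Let $T=\lfloor n^{\min\{\bar u,1/(2s)\}}\rfloor$ if $s<4$, and $T=1$ otherwise. Use the single frequency $k=T\mathbf e_i$, with
$$\theta_k=\delta T^{-s},\qquad\theta_k'=\theta_k+\delta n^{-1/2}.$$
Since $T^s\le n^{1/2}$ and $a(k)\le CT^{2s}$, Lemma 3(a) applies with $U=I$. The one-sample divergence is at most $\delta^2/n$, so the $n$-sample divergence is at most $e^{\delta^2}-1$. By Lemma 3(b), the targets are separated by at least $cT^{4-s}n^{-1/2}-Cn^{-2/3}\ge cn^{-\gamma}$. This also proves (ii) when $\gamma<\beta$, since then $\bar r_n\asymp n^{-\gamma}$.

*The term $q$.* We need only consider those $n$ for which $q\ge n^{-\gamma}\ge n^{-1/2}$. For (i), take $\varepsilon=1/n$, $J'=J(q/2)$, $\mathcal T=\{0\}$ and any $i\ne i'$. For (ii), take $\varepsilon=\sqrt\ell/n$, take $J',i,i'$ from Lemma 4, and let $\mathcal T=2n^{-c_1}\mathbb Z\cap[0,1]$. In both parts, $V'=(\sum_{J'}m_j^2N_j)^{1/2}$ satisfies $\varepsilon V'\ge q/(4d)$.

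For $j\in J'$, let $\Gamma_j$ be the set of integer vectors with $2^{j_l}\le k_l<2^{j_l+1}$ for every $l$. These sets are disjoint, and $\#\Gamma_j=N_j$. For $\tau\in\mathcal T$ define
$$k^\tau=k+\lfloor\tau k_i\rfloor\mathbf e_{i'},\qquad U_\tau t=t-\tau t_i\mathbf e_{i'} .$$
The map $k\mapsto k^\tau$ is injective, and $|U_\tau k^\tau-k|\le1$. Hence, for $k\in\Gamma_j$,
$$a(U_\tau k^\tau)\le Ca_j,\qquad m_j\le|k^\tau|^4\le Cn^{4\bar u}.$$
In (ii), the ratio $k^\tau_{i'}/k^\tau_i$ lies in $(\tau,\tau+2n^{-c_1}]$. Different values of $\tau$ therefore use disjoint sets of frequencies.

Given $\tau$, assign to $k^\tau$, for $k\in\Gamma_j$, the coefficient $\pm(\delta q\,m_j)^{1/2}/V'$, with independent uniform signs. Since $m_j\ge1$ and $m_j\ge qa_j/2$ on $J'$, the resulting array satisfies
$$\sum_k\theta_k^2|k|^4\ge\delta q,\qquad\sum_k\theta_k^2a(U_\tau k)\le C\delta,\qquad\sum_k\theta_k^2\le\delta q,\qquad\sum_k\theta_k^4=\frac{\delta^2q^2}{V'^2}\le16d^2\delta^2\varepsilon^2 .$$

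The sum $\sum_k\theta_k\cos(k^\top x)$ is periodic, with Lipschitz constant at most $n^C$. Apply Hoeffding's inequality on a grid of polynomial size. The supremum of the sum exceeds $1/2$ in absolute value with probability at most $n^Ce^{-c/q}$, which tends to zero by (11). Our prior draws $\tau$ uniformly from $\mathcal T$ and then draws the signs conditionally on this supremum being at most $1/2$. By Lemma 3, every resulting density lies in $\mathcal F(\mathcal A,L_0,U_\tau)$, and its target is at distance at least $cq$ from that of $f_0$.

Let $\theta,\theta'$ be independent draws from the prior. By orthonormality, the divergence from $f_0^{\otimes n}$ satisfies
$$1+\chi^2=E\Big(1+\tfrac12\sum_k\theta_k\theta_k'\Big)^n .$$
The integrand equals 1 when $\tau\ne\tau'$. When $\tau=\tau'$ it is at most $\exp(\frac n2\sum_k\theta_k\theta'_k)$, and removing the conditioning costs a factor $1+o(1)$. Using $\cosh x\le e^{x^2/2}$, we obtain
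$$\chi^2\le\frac{(1+o(1))\exp(2d^2\delta^2n^2\varepsilon^2)-1}{\#\mathcal T}.$$
In (i) we have $n\varepsilon=1$. In (ii) we have $n^2\varepsilon^2=\log n$ and $\#\mathcal T\ge n^{c_1}/2$. In either part $\chi^2\le1/4$ for small $\delta$ and large $n$, which completes the proof. □

**Proof of Corollary 1.** (a) Along the ray through $y\neq0$, the function $F$ decreases strictly up to the point $2y/\{4P(y)+|y|_1\}$ and increases strictly after it. The coordinates of this point are at most $2/(4s+1)<1/4$. Evaluating $F$ there gives (14).

The ratio in (14) exceeds $1/2$ exactly when $P(y)>4|y|_\infty+|y|_1/4$. If this holds for all $y$, then $s>4$ and $\gamma=1/2$. Moreover $\beta$ in case M is at least $\beta$ in case A, since its cube is smaller. The assertions now follow from (11) and Theorems 2 and 3.

We also note that in case A with $s<4$, (14) gives $\beta\le4(s-2)/(4s+1)<1-2/s=\gamma$. So in case A the term $n^{-\gamma}$ may always be replaced by $n^{-1/2}$.

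(b) Put $\sigma=\sum_i1/s_i$. Subject to $P(y)=1$, the ratio in (14) is minimized only at $y_i=1/s_i$. This gives $\beta$ and the statement about (O).

Write $\lambda=2^{-(2-4/s)\tau}$. Since $|j|_\infty\le P(j)/s$, every $j\in J(\lambda)$ has $j_i\le\tau/s_i$ for all $i$. Conversely, for a suitable constant $C$, the index $j_i=\lfloor(\tau-C)/s_i\rfloor$ lies in $J(\lambda)$ when $C\le\tau\le s\bar\jmath$. In this range,
$$V(\lambda)\asymp2^{(4/s+\sigma/2)\tau}=\lambda^{1-1/\beta}.$$
The value $\lambda=\varepsilon^\beta$ belongs to this range. By monotonicity of $V$, we get $q(\varepsilon)\asymp\varepsilon^\beta$, which proves (15).

(c) Here $P(y)=s|y|_1$. For given $|y|_1$, the function $F$ is least when $|y|_\infty=\min\{|y|_1,\bar u\}$. Minimizing over $|y|_1$ then gives $|y|_1=2/(4s+1)$. As $d\bar u\ge1/3>2/(4s+1)$, every minimizer has $|y|_1<d|y|_\infty$. So (O) holds, and
$$\beta=\frac{4s}{4s+1}-4\min\Big\{\bar u,\frac2{4s+1}\Big\}.$$

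In case A, write $\lambda=2^{-(2s-4)\tau}$. Every $j\in J(\lambda)$ has $|j|_1\le\tau$, and $\lfloor\tau\rfloor\mathbf e_1\in J(\lambda)$ when $0\le\tau\le\bar\jmath$. Let $j'$ denote $j$ with a largest coordinate removed. Then $m_j^2N_j=2^{9|j|_1-8|j'|_1}$, and summing gives $V(\lambda)\asymp2^{9\tau/2}=\lambda^{1-1/\beta}$. As in (b), this proves (15).

In case M with $d\ge6$, we have $\gamma=\frac12-(4-s)_+/(d+4)$ and
$$\beta-\gamma\ge\frac{4s}{4s+1}-\frac12-\frac{\min(s,4)}{10}>0\quad\text{for all }s>2 .$$
Both rates are therefore of order $n^{-\gamma}$. □

Finally we show why the pilot must depend on the data. Consider the functional
$$\Theta(f)=\int(\operatorname{tr}D^2f)^2=Q(|t|^4),$$
which is a linear combination of the entries of the matrix $\Psi_4$ in [10]. Its usual kernel estimators with nonrandom pilots have the form $\hat Q(g)+c'$, whatever the pilot matrix and kernel order. The following bound is an instance of the limitation of quadratic rules studied by Cai and Low [4].

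**Proposition 1.** *Let $s>2$ and $L\ge L_0$. There is $c>0$ such that, for all large $n$, every nonrandom even, bounded, integrable $g$ and every constant $c'$ satisfy*
$$\sup_{f\in\mathcal F(\mathcal A,L)}\big[E\{\hat Q(g)+c'-\Theta(f)\}^2\big]^{1/2}\ge c\,n^{-4(s-2)/(4s+d)}.$$

**Proof.** Let $T=\lceil n^{2/(4s+d)}\rceil$. For $k\in\{T,\dots,2T\}^d$, put
$$I_k=\int g(t)w_0(t-k)\,dt,\qquad I_k^0=\int|t|^4w_0(t-k)\,dt\ge cT^4 .$$
Choose an orthogonal $U$ that maps $k$ onto an axis with $P(\mathbf e_i)=s$. Lemma 3(a) then shows that $f_0(x)\{1+\delta T^{-s}\cos(k^\top x)\}$ belongs to $\mathcal F(\mathcal A,L)$ for a small fixed $\delta$.

If $I_k\le I_k^0/2$ for some $k$, then by (16) the biases at this density and at $f_0$ differ by at least $cT^{4-2s}$. Otherwise $I_k\ge cT^4$ for all $k$. In $L^2(f_0\otimes f_0)$, the coefficient of the degenerate kernel of $\hat Q(g)$ on $2\cos(k^\top x)\cos(k^\top x')$ equals $I_k$. Bessel's inequality then bounds the variance under $f_0$ below by $cn^{-2}T^{d+8}$. Both alternatives give the stated order. □

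## 5. Discussion

The rate at which a full bandwidth matrix can be selected depends on the shape of the set of frequencies that carry the curvature of $f$. When this set is thin, a pilot aligned with it can remove much or all of the dependence on dimension. Duong and Hazelton [10] regarded orientation as the hardest part of the selection problem. Theorems 2 and 3 measure one form of this difficulty: under (O), ignorance of the axes replaces $n$ by $n/\sqrt{\log n}$ in the term $q$ and has no other effect on the rate.

One gap remains. When (O) fails and $\beta\le\gamma$, our bounds for unknown axes can differ by a factor of up to $\sqrt{\log n}$, and we do not claim that $\hat H$ is exactly rate optimal. Isotropic classes are an example. They do not depend on the frame, apart from the value of $L$, so Theorem 2(ii) removes the logarithm for them when $s$ is known.

The results are asymptotic and assume fixed $d$ and a Gaussian kernel. Case A extends to any spherically symmetric, square integrable density kernel with finite variance, because $H_{\rm AMISE}$ changes only by a known factor. The collection $\mathcal S_n$ has polynomial size, but it is too large to search exhaustively in practice. Finding a fast search over frames, and assessing the selector at moderate sample sizes, are open problems.
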